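# Stale Futures: How Many Rounds of On-Policy Data Does Multi-turn RLHF Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-turn RLHF methods such as REFUEL regenerate their training conversations after each update to avoid covariate shift. We ask how often this must be done, in an $H$-turn MDP where conversations can be branched and a base policy covers the comparator's states.

Suppose linear features predict the relative $Q$-values of every log-linear policy with average error $\delta$ on base-policy prefixes. Take constant coverage, a base policy that gives each response constant probability, polynomially many conversations, and inverse-polynomial $\delta\le H^{-2}$. Then $H$ rounds of data collection give suboptimality $O(H\delta)$. We prove that for $r\le H/\mathrm{polylog}(H)$, every $r$-round learner that fixes its branch points at the start of each round suffers $\widetilde\Omega(H\delta\sqrt{H/r})$. This holds with three responses and nine features. A critic-free, computationally inefficient algorithm attains $\widetilde O(H^{3/2}\delta)$ in one round. Thus a single dataset costs a factor $\widetilde\Theta(\sqrt H)$, and removing that factor takes $\widetilde\Theta(H)$ rounds.

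Under the classical greedy form of policy completeness, we prove that $\Theta(H/\log H)$ rounds are necessary and sufficient for polynomial sample complexity, even with no approximation error, constant coverage and three responses.

## 1 Introduction

Training a dialogue policy alternates between generating conversations and fitting a model to them. Conversations can be generated in parallel, but rounds of generation are sequential. The usual reason for having many rounds is *covariate shift*: data from an old policy may misrepresent the new one.

REFUEL (Gao et al., 2024) is built on this reasoning. It branches two on-policy continuations from a shared prefix and regresses their reward difference. Its analysis needs coverage and approximate policy completeness (APC), which asks the policy class to represent $Q$-values up to an arbitrary function of the state. That analysis shows that fresh data suffices. It leaves open whether a better algorithm could do equally well with one dataset, or with ten.

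We show that the answer is governed by approximation error. When relative $Q$-values are represented exactly, old continuations can be corrected exactly and one dataset is enough. When they are represented approximately, every learner with few rounds amplifies the error. Our results are as follows.

**1. A lower bound for every learner with few rounds.** Let $\delta$ be the average error of the features on base-policy prefixes. For small $\delta$ and $r$ up to $H$ over logarithmic factors, $r$ rounds with pre-specified branching incur suboptimality $\widetilde\Omega(H\delta\sqrt{H/r})$ at constant coverage (Theorem 2). This is our main result.

**2. Matching guarantees at both ends.** With constant coverage and base response probabilities bounded below, one round achieves $\widetilde O(H^{3/2}\delta)$ and $H$ rounds achieve $O(H\delta)$, up to statistical error (Theorem 1).

**3. The trade-off under greedy completeness.** Gao et al. view the completeness condition of classical policy search as the infinite-step-size limit of theirs. In that limit, exact completeness no longer makes one dataset enough. With $Y\ge3$ responses, constant state coverage and $r$ rounds, the sample complexity is $Y^{\Theta(H/r)}$ up to polynomial factors, even with unrestricted resets (Theorem 3).

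## 2 Preliminaries

A conversation is an episode of a finite layered MDP. At turn $h\in[H]$ the assistant sees a state $s_h$ and picks one of $Y\ge2$ responses $y_h$, and the user produces the next state. A possibly random reward $R\in[0,1]$ follows the last response. We write $J(\pi)$ for the expected reward, $Q_h^\pi$ for the action value and $d_h^\pi$ for the law of $s_h$.

For a vector $x$ indexed by responses, let $\mathrm{sp}(x)=\max_yx_y-\min_yx_y$. This seminorm ignores constants, and $|\langle p-q,x\rangle|\le\mathrm{sp}(x)$ for distributions $p,q$. We omit the state argument when it is clear.

**Rounds.** At the start of a round the learner specifies $n$ conversations. Each one either starts afresh or branches, at a stated turn, from an earlier conversation of that round. Each has its own response rule, which may be randomized and may use its history and all earlier rounds. The conversations are then completed, and the learner sees all states, responses and rewards. After $r$ rounds it outputs any policy $\hat\pi$. Computation is unrestricted. An iteration of REFUEL is one round.

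**Coverage.** The learner is given a Markov base policy $\mu$ and competes with an unknown Markov policy $\pi^*$.

**Assumption 1.** For known $C,B$ and all $h,s,y$, we have $d_h^{\pi^*}(s)\le C\,d_h^\mu(s)$ and $\mu_h(y\mid s)\ge1/B$.

**Features.** Let $\phi(s,y)\in\mathbb R^d$ have norm at most one, and let $W\ge1$. The class $\mathcal F$ consists of all $f=(f_h)$ with $f_h=w_h^\top\phi$ and $\|w_h\|\le W$. A policy is *log-linear* if $\pi_h(y\mid s)\propto\exp(\theta_h^\top\phi(s,y))$.

**Assumption 2.** For every log-linear $\pi$ there is $f\in\mathcal F$ with
$$\frac1H\sum_{h=1}^H\mathbb E_{d_h^\mu}\,\mathrm{sp}(Q_h^\pi-f_h)\le\delta .$$

### 2.1 Relation to the Assumptions of REFUEL

Like APC, Assumption 2 constrains only differences between responses. It measures absolute error on base-policy prefixes, whereas APC measures a squared error $\epsilon_\Pi$ on each policy's own prefixes.

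Suppose $\mu$ is log-linear and APC holds with weights bounded by $W$. Apply it to the policy that follows $\mu$ through turn $h$ and $\pi$ afterwards. Since $\mathrm{sp}(x)^2\le2B\,\mathbb E_{y\sim\mu}x_y^2$, Assumption 2 follows with $\delta\le\sqrt{2BH\epsilon_\Pi}$. In particular, exact APC gives $\delta=0$. We require coverage by the base policy only, where REFUEL's theorem requires it of every iterate.

## 3 Learning from Stale Futures

Backward induction gives, for every Markov policy $\pi$,
$$Q_h^\pi(s,y)=\mathbb E_\mu\Big[R+\sum_{t>h}\langle\pi_t-\mu_t,Q_t^\pi\rangle(s_t)\,\Big|\,s_h=s,\ y_h=y\Big].\tag{1}$$
So a base-policy continuation can stand in for one from $\pi$, provided it is compensated at each later turn. The compensation involves only relative $Q$-values. For a candidate $f$, define
$$c_h=\langle\pi_h-\mu_h,f_h\rangle,\qquad G_h(s,y)=\mathbb E_\mu\Big[R+\sum_{t>h}c_t(s_t)\,\Big|\,s_h=s,\ y_h=y\Big].$$
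If $f$ is correct, then $G_h-f_h$ does not depend on the response. Branching lets us test this. We add the size of the violation to the value that $f$ predicts:
$$L(\pi,f)=\mathbb E_\mu\Big[R+\sum_hc_h(s_h)\Big]+C\sum_h\mathbb E_{d_h^\mu}\,\mathrm{sp}(G_h-f_h).$$

> **Algorithm 1 (one round).**
> 1. Draw $N$ conversations from $\mu$. At each of their states, try every response and draw $N'$ continuations from $\mu$.
> 2. Form $\hat L$ by replacing the expectations in $G$ and $L$ with sample averages.
> 3. Output a maximizer of $\min_{f\in\mathcal F}\hat L(\pi,f)$ over log-linear policies with $\|\theta_h\|\le\bar\theta$.

The parameters $N,N',\bar\theta$ are polynomial and are set in Appendix A.

### 3.1 Where the Factor $\sqrt H$ Comes From

Errors in the compensation add up to about $H\delta$ along a conversation. Their conditional expectation is a martingale. A martingale of final size $H\delta$ can move by $\sqrt H\,\delta$ at each of $H$ turns, so stale data may fail to resolve an advantage of that size. A policy that errs by this much at every turn loses $H^{3/2}\delta$.

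Our hard instance realizes this with a hidden random walk. The walk has no drift under the base policy or the comparator. Over $\ell$ turns it moves by about $\sqrt\ell$, and features that ignore it are nearly correct. A learner that guesses its responses moves it by about $\ell$ and loses the reward. Each round then exposes only one further stretch of the conversation.

### 3.2 Guarantees and a Lower Bound

**Theorem 1.** *Under Assumptions 1 and 2, let $\varepsilon,q\in(0,1/2)$. With $n=\mathrm{poly}(H,d,W,B,C,1/\varepsilon,\ln(1/q))$, each of the following holds with probability at least $1-q$.*

*(a) There is an $H$-round learner with $J(\pi^*)-J(\hat\pi)\le CH\delta+\varepsilon$.*

*(b) Algorithm 1 uses one round and satisfies*
$$J(\pi^*)-J(\hat\pi)\le O\Big(CB\,H\delta\sqrt{H\ln(CBHW/\varepsilon)}\Big)+\varepsilon .$$

Part (a) is the standard dynamic programming argument of Bagnell et al. (2003), included as the benchmark. The next theorem shows that the extra $\sqrt H$ in part (b) is unavoidable, and that $r$ rounds remove at most about $\sqrt r$ of it.

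**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $1\le r\le cH/\ln^4(2Hn)$ and $0<\delta\le H^{-3/2}r^{-1/2}$. For every learner that uses $r$ rounds of $n$ conversations, there is an instance satisfying Assumptions 1 and 2, with $Y=B=W=3$, $d=9$ and $C=27$, on which*
$$J(\pi^*)-\mathbb E\,J(\hat\pi)\ \ge\ \frac{c}{\ln^2(2Hn)}\;H\delta\,\sqrt{\frac Hr}.$$

Fix these values of $Y,B,W,d,C$. Let $\delta\le H^{-2}$ be inverse polynomial in $H$, and let $n$ be a sufficiently large polynomial. Taking $\varepsilon=q=H\delta$ in Theorem 1 gives the following conclusion.

**The best worst-case suboptimality in one round is $\widetilde\Theta(H^{3/2}\delta)$. The number of rounds needed to reach $O(H\delta)$ is $\widetilde\Theta(H)$.**

**Remark 1 (squared error).** Let $\epsilon_{\rm sq}$ be the error in Assumption 2 with $\mathrm{sp}$ replaced by $\mathrm{sp}^2$. The same instances force suboptimality $\widetilde\Omega(H\sqrt{\epsilon_{\rm sq}}\cdot\sqrt H/r^{3/2})$. A guarantee of order $H\sqrt{\epsilon_{\rm sq}}$ therefore needs $\widetilde\Omega(H^{1/3})$ rounds. See Appendix B.3.

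### 3.3 Greedy Completeness

A finite class $\Pi=\Pi_1\times\dots\times\Pi_H$ of deterministic policies is *greedy complete* if, for every $\pi\in\Pi$ and every $h$, some member of $\Pi_h$ maximizes $Q_h^\pi(s,\cdot)$ at all states $s$. Such a class identifies good responses without saying how good they are, so it cannot supply the compensation in (1).

**Theorem 3.**

*(a) Suppose $\Pi$ is greedy complete and Assumption 1 holds. For $r\le H$ and $\varepsilon,q\in(0,1/2)$, there is an $r$-round learner with $n=O\big(Y^{\lceil H/r\rceil}C^2r^2\varepsilon^{-2}\ln(r|\Pi|/q)\big)$ that achieves $J(\pi^*)-J(\hat\pi)\le\varepsilon$ with probability at least $1-q$.*

*(b) Let $Y\ge3$ and $\gamma\in(0,1)$. Consider any learner with*
$$(n+1)^r\le\tfrac18(Y-1)^{(1-\gamma)H}.$$
*There is an instance with a known greedy complete class, $\ln|\Pi|=3H^2\ln Y$, $C=20/\gamma$ and $B=3Y$, on which $J(\pi^*)-\mathbb E\,J(\hat\pi)\ge1/4$. This remains true if the learner may make any bounded number of adaptive resets to states it has seen, provided it receives at most $n$ rewards per round, at the end of the round.*

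For fixed $Y\ge3$ and $C\ge40$, and polynomial $\ln|\Pi|$, polynomial sample complexity therefore takes $\Theta(H/\log H)$ rounds.

## 4 Related Work

**Covariate shift and policy completeness.** Ross et al. (2011) showed how interaction improves horizon dependence in imitation learning. Kakade and Langford (2002), Bagnell et al. (2003) and Gao et al. (2024) give policy optimization guarantees that collect new data at each step. Krishnamurthy et al. (2025) and Li (2026) prove sample lower bounds when completeness or a covering distribution is missing. In our instances both are available, and only the number of rounds is limited.

**Offline RL.** Foster et al. (2022) and Jia et al. (2024) prove hardness for one dataset under realizability and coverage. Tkachuk et al. (2024) and Zheng (2026) give positive results under all-policy linear realizability. Du et al. (2020) and Amortila et al. (2023) study the amplification of approximation error. Theorem 2 isolates an amplification in the horizon, at constant dimension and coverage, that more rounds remove.

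**Limited adaptivity.** Huang et al. (2022) show that exploration in linear MDPs needs nearly $H$ deployments. Johnson et al. (2024) give dimension-dependent lower bounds on batches. Neither gives the learner a covering base policy. To our knowledge, ours are the first nearly linear lower bounds on rounds with such a policy and resets.

**Borrowed techniques.** Identity (1) underlies the estimators of Murphy (2003) and Robins (2004). Measuring residuals with resets follows Mhammedi et al. (2024). Penalized pessimism and its analysis by exponential weights follow Xie et al. (2021). Our lower bounds use random state labels and a slowly released reservoir of states, as in the constructions of Jia et al. (2024) and related work above. Revealing one block per round follows Nemirovski (1994). The backtracking walk in Theorem 3 resembles that of Sinclair and Jerrum (1989).

## 5 Conclusion and Limitations

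Under our assumptions, fresh continuations prevent approximation error from being amplified, and obtaining their full benefit takes almost one round per turn.

Several limitations remain.

- We have no matching upper bound for intermediate $r$ in Theorem 2.
- Theorem 2 measures error on base-policy prefixes. We do not claim it under the on-policy definition of APC.
- Theorem 2 does not allow the learner to choose branch points after seeing the user's replies within a round. Theorem 3 does.
- In both hard instances, different histories can reach the same state. Coverage of full transcripts is a stronger assumption, to which these lower bounds do not apply.
- Algorithm 1 is not computationally efficient, and its guarantee depends on $B$.

## A Proof of Theorem 1

Put $M=1+2W$. We use three lemmas.

**Lemma 1.** *For all $\pi,f$, we have $J(\pi^*)\le L(\pi,f)+\sum_h\mathbb E_{d_h^{\pi^*}}\langle\pi_h^*-\pi_h,f_h\rangle$.*

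**Lemma 2.** *For every log-linear $\pi$ and every $\zeta>0$,*
$$\min_fL(\pi,f)\le J(\pi)+(1+C)H\delta+CB(H\delta+2\zeta)\sqrt{2H\ln(1+HM/\zeta)}.$$

**Lemma 3.** *With polynomial $N,N'$, with probability at least $1-q$ we have $|\hat L-L|\le\varepsilon/6$ for all $f\in\mathcal F$ and all log-linear policies with $\|\theta_h\|\le\bar\theta$.*

**Part (b).** Let $T=\lceil18H^2W^2\ln Y/\varepsilon^2\rceil$, $\eta=\sqrt{2\ln Y/T}/W$ and $\bar\theta=\eta TW$. For the analysis only, start from the uniform policy $\pi^1$ and set
$$f^t\in\arg\min_fL(\pi^t,f),\qquad \pi^{t+1}\propto\pi^t\exp(\eta f^t).$$
All these policies lie in the algorithm's search set.

Exponential weights with payoffs in $[-W,W]$ has regret at most $\ln Y/\eta+\eta TW^2/2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Hence $\sum_t\langle\pi_h^*-\pi_h^t,f_h^t\rangle\le W\sqrt{2T\ln Y}$ at every state. Averaging Lemma 1 over $t$ gives some $t$ with $\min_fL(\pi^t,f)\ge J(\pi^*)-\varepsilon/3$. By Lemma 3,
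$$\min_fL(\hat\pi,f)\ge J(\pi^*)-2\varepsilon/3 .$$
Apply Lemma 2 to $\hat\pi$ with $\zeta=\varepsilon^2/(72C^2B^2H^2M)$. Since $\ln(1+x)\le x$, the term containing $2\zeta$ is at most $\varepsilon/3$. This proves (b).

**Part (a).** Use one round for each $h=H,\dots,1$. Roll in with $\mu$, try every response repeatedly, and continue with the already chosen $\hat\pi_{h+1:H}$. The argument for Lemma 3 estimates $\mathbb E_{d_h^\mu}\mathrm{sp}(Q_h^{\hat\pi}-w^\top\phi)$ uniformly over $\|w\|\le W$, to accuracy $\varepsilon/(4CH)$. Let $\hat f_h$ minimize the estimate, and take $\hat\pi_h\propto\exp(2H\ln Y\cdot\hat f_h/\varepsilon)$.

Then $\langle\pi_h^*-\hat\pi_h,\hat f_h\rangle\le\varepsilon/(2H)$. The performance difference identity gives
$$J(\pi^*)-J(\hat\pi)=\sum_h\mathbb E_{d_h^{\pi^*}}\langle\pi_h^*-\hat\pi_h,Q_h^{\hat\pi}\rangle\le C\sum_h\mathbb E_{d_h^\mu}\mathrm{sp}(Q_h^{\hat\pi}-\hat f_h)+\frac\varepsilon2 .$$
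Assumption 2, applied to $\hat\pi$, bounds this by $CH\delta+\varepsilon$. ∎

### A.1 Proof of Lemma 1

Let $U_h=\langle\mu_h,G_h\rangle+c_h$ and $U_{H+1}=R$. Then $G_h(s,y)=\mathbb E[U_{h+1}\mid s,y]$ and $\mathbb EU_1=\mathbb E_\mu[R+\sum_hc_h]$. Telescoping along $\pi^*$,
$$J(\pi^*)-\mathbb EU_1=\sum_h\mathbb E_{d_h^{\pi^*}}\big[\langle\pi_h^*-\mu_h,G_h-f_h\rangle+\langle\pi_h^*-\pi_h,f_h\rangle\big].$$
Bound the first inner product by $\mathrm{sp}(G_h-f_h)$ and use coverage. ∎

### A.2 Proof of Lemma 2

Take $f$ from Assumption 2. Put $e_h=f_h-Q_h^\pi$ and $X=\sum_h\langle\pi_h-\mu_h,e_h\rangle(s_h)$. Under $\mu$ we have $|X|\le HM$ and $\mathbb E|X|\le H\delta$. By (1), the first term of $L(\pi,f)$ equals $J(\pi)+\mathbb EX$.

Reveal $s_1,y_1,s_2,\dots$ in order. Let $\Delta_h$ be the change in the conditional expectation of $X$ when $y_h$ is revealed. By (1) and the Markov property, $\Delta_h$ and $(G_h-Q_h^\pi)(s_h,y_h)$ differ by a quantity that does not depend on $y_h$. Each response has probability at least $1/B$, so
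$$\mathbb E\,\mathrm{sp}(G_h-f_h)\le\mathbb E\,\mathrm{sp}(e_h)+B\,\mathbb E|\Delta_h| .$$
It remains to show that
$$\sum_h\mathbb E|\Delta_h|\le(\mathbb E|X|+2\zeta)\sqrt{2H\ln(1+HM/\zeta)}.\tag{2}$$

Let $Z=\max(X,0)+\zeta$, with Doob martingale $(Z_i)$. Let $I_i\ge0$ be the conditional mean of $Z_i\ln(Z_i/Z_{i-1})$ given the first $i-1$ revealed variables. Pinsker's inequality, applied to the conditional density $Z_i/Z_{i-1}$, gives
$$\mathbb E|Z_i-Z_{i-1}|\le\mathbb E\sqrt{2Z_{i-1}I_i}\le\sqrt{2\,\mathbb EZ\;\mathbb EI_i}.$$
Also $\sum_i\mathbb EI_i=\mathbb E[Z\ln(Z/\mathbb EZ)]\le\mathbb EZ\cdot\ln(1+HM/\zeta)$. By Cauchy–Schwarz, any $H$ increments have total expected absolute value at most $\mathbb EZ\sqrt{2H\ln(1+HM/\zeta)}$. Adding the same bound for $\max(-X,0)+\zeta$ proves (2). ∎

### A.3 Proof of Lemma 3

Each compensated return has absolute value at most $HM$. The expected error of each estimated span is therefore at most $2HM\sqrt{Y/N'}$, and the bias of $\hat L$ is at most $2CH^2M\sqrt{Y/N'}$. Note that $Y\le B$.

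For fixed parameters, $\hat L$ is an average of $N$ independent terms of size $O(CH^2M)$. Changing $\theta_h$ by $v$ changes $\pi_h$ by at most $2\|v\|$ in $\ell_1$. Thus $L$ and $\hat L$ are $\mathrm{poly}(C,H,W)$-Lipschitz in their $2dH$ parameters. Hoeffding's inequality and a union bound over a net finish the proof. ∎

## B Proof of Theorem 2

**Hiding part of the state.** Start with an MDP whose states are pairs $(v,z)$, with $z$ in a finite set $\mathcal Z$. Draw a uniformly random bijection $\sigma$ from $\mathcal Z\times[K]$ to a set of labels. Whenever $(v,z)$ is reached, draw a fresh uniform $a\in[K]$ and present the state $(v,\sigma(z,a))$.

For each $\sigma$ this is a fully observed MDP. Policies that depend only on $v$ keep their $Q$-values and occupancy ratios. We call $z$ *hidden*.

**Lemma 4.** *Suppose at most $N_0$ states are generated. Except with probability $N_0^2/K$, the interaction can be coupled to one in which the sequence of labels is independent of all other randomness.*

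**Parameters.** Set
$$k=\lceil160\ln(2Hn)\rceil,\quad\tau=\frac k{32},\quad m=r+1,\quad\ell=\Big\lfloor\frac H{mk}\Big\rfloor,\quad p=\frac\ell H,\quad\rho=\sqrt{\frac k\ell}.$$
For small enough $c$, the hypothesis on $r$ gives $\ell\ge H/(4rk)\ge k^3$. Hence $k\rho^2\le\rho\le1$. Also $1/H\le p\le1/2$ and $e^{-\tau}\le(2Hn)^{-5}$.

Divide the first $mk\ell$ turns into $m$ consecutive *windows*. Divide each window into $k$ *segments* of $\ell$ turns.

**The instance.** Draw a secret $\kappa\in\{\pm1\}^H$ uniformly. The responses are $\{-1,0,1\}$. The visible state is a status: *waiting*, *active* or *closed*. An active state at turn $h$ also carries hidden signs $\xi_1,\dots,\xi_{h-1}$. A conversation starts active with probability $p$, and waiting otherwise. At turn $h$ it evolves as follows.

- **Waiting.** Response $0$ makes it active with probability $1/H$, with $\xi_1,\dots,\xi_h$ drawn uniformly. Otherwise it keeps waiting.
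- **Active.** A sign $\xi_h$ is appended. It is uniform if $y_h=\kappa_h$, equals $+1$ if $y_h=-\kappa_h$, and equals $-1$ if $y_h=0$. Response $0$ also closes the conversation with probability $1/\ell$.
- **Closed.** It stays closed.

Let $z_i$ be the average sign in segment $i$, and define
$$\lambda_j=\exp\Big(\sum_{i\in\text{window }j}z_i^2-\tau\Big),\qquad\Phi(\xi)=\exp\Big(-\sum_{j=1}^m\lambda_j\Big).$$
The final reward is $1$ if waiting, $0$ if closed, and Bernoulli with mean $\Phi(\xi)$ if active.

The base policy is uniform, and $\pi^*$ always plays $\kappa_h$. The features are the nine indicators of (status, response). Log-linear policies therefore depend only on the turn and the status.

**Lemma 5.** *Assumption 1 holds with $C=27$ and $B=3$, and $J(\pi^*)\ge1-p/4$.*

**Lemma 6.** *For every $\kappa$, Assumption 2 holds with $W=3$ and error $\delta_0=c_0\,pk\rho/H$, where $c_0\ge1$ is an absolute constant.*

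**Lemma 7.** *For large enough $K$, every $r$-round learner has $\mathbb E\,J(\hat\pi)\le1-3p/4$, on average over $\kappa$ and $\sigma$.*

Some fixed instance therefore has expected suboptimality at least $p/2$. We have
$$\delta_0=c_0k^{3/2}\sqrt\ell/H^2\ge H^{-3/2}r^{-1/2}\ge\delta .$$
Multiply all rewards in the family by the known constant $\delta/\delta_0$, which does not change the information available. Assumption 2 now holds with error $\delta$, and the suboptimality is at least
$$\frac{\delta}{\delta_0}\cdot\frac p2=\frac{H\delta\sqrt\ell}{2c_0k^{3/2}}\ge\frac{H\delta\sqrt{H/r}}{4c_0k^2}.\qquad∎$$

### B.1 Proof of Lemma 4

The indices $a$ are all distinct except with probability $N_0^2/K$. Draw in advance a uniform sequence of distinct labels, and sample $\sigma$ lazily by giving each new argument the next label. When the indices are distinct, every argument is new. The learner then sees the pre-drawn sequence, whatever the hidden states are. ∎

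### B.2 Proof of Lemma 5

Call a prefix of signs *typical* if, in each segment, the signs present have a sum of absolute value at most $\rho\ell$. Suppose the signs are independent, with means at most $1/\ell$ in absolute value. Hoeffding's inequality gives
$$\Pr(\text{not typical})\le2He^{-k/8}\le He^{-\tau}.\tag{3}$$
In a typical prefix, the completed segments of any window satisfy $\sum z_i^2\le k\rho^2\le\rho$. Hence the completed windows satisfy
$$\sum_j\lambda_j\le3He^{-\tau}.\tag{4}$$

Under $\pi^*$ the status never changes and the signs are uniform. So $\mathbb E\Phi\ge1-4He^{-\tau}\ge3/4$, which gives the bound on $J(\pi^*)$.

Under $\mu$, a waiting conversation keeps waiting throughout with probability at least $2/3$. This covers the waiting states. It also shows that activation occurs at any given turn with probability at least $1/(9H)$.

At an active turn, $\mu$ stays active and produces any prescribed sign with probability at least $\frac12(1-\frac2{3\ell})$. Moreover $(1-\frac2{3\ell})^\ell\ge\frac13$. Fix a sign vector of length $h-1$. Under $\pi^*$, the probability of being active at turn $h$ with this vector is $p2^{-(h-1)}$. Under $\mu$ there are two cases.

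- If $h\le\ell$, initially active conversations contribute at least $(p/3)2^{-(h-1)}$.
- If $h>\ell$, conversations activated during the previous $\ell$ turns contribute at least $\frac{\ell}{27H}2^{-(h-1)}=(p/27)2^{-(h-1)}$. ∎

### B.3 Proof of Lemma 6

Fix a log-linear policy $\pi$. At waiting and closed states, $Q_h^\pi$ depends only on the status and response, so it is represented exactly.

Under $\mu$, the probability $a_h$ of being active satisfies $a_{h+1}\le(1-\frac1{3\ell})a_h+\frac1{3H}$. Thus $a_h\le p$. Conditional on being active and on the activation time, the past signs are independent, with means $0$ or $1/(3\ell-1)$. So (3) applies.

**The action values.** Under $\pi$, conditional on staying active, the signs at different turns are independent. Their laws depend only on $\pi$ and $\kappa$ at those turns. Let $\widetilde{\mathbb E}$ denote expectation under the product of these laws, and put
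$$b_j=\widetilde{\mathbb E}\Big[(1-e^{-\lambda_j})\prod_{j'>j}e^{-\lambda_{j'}}\Big].$$
These terms telescope, so $\sum_jb_j\le1$.

Fix turn $h$ and the past signs. Let $\Phi_\pm$ be the average of $\Phi$ over the future signs under this product law, with $\xi_h=\pm1$. Put $A=(\Phi_++\Phi_-)/2$ and $D=(\Phi_+-\Phi_-)/2$. Let $S\le1$ be the probability that $\pi$ stays active through all later turns, which does not depend on the signs. Then
$$Q_h^\pi(\kappa_h)=SA,\qquad Q_h^\pi(-\kappa_h)=S(A+D),\qquad Q_h^\pi(0)=S(1-1/\ell)(A-D).$$
We define $f_h$ by the same formulas, with constants $A^\circ,D^\circ$ in place of $A,D$. Subtracting the first coordinate shows that
$$\mathrm{sp}(Q_h^\pi-f_h)\le2|D-D^\circ|+|A-A^\circ|/\ell.\tag{5}$$

**Dependence on the past.** Suppose $h$ lies in window $j$. Factor
$$\Phi=P\cdot g(z,t)\cdot F,\qquad g(z,t)=\exp\big(-\lambda^\circ e^{z^2+t}\big),$$
with the following notation.

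- $P$ and $F$ are the factors from earlier and later windows.
- $z$ is the average sign in the current segment.
- $t$ is the sum of $z_i^2$ over earlier segments of window $j$.
- $\lambda^\circ=\exp(\sum z_i^2-\tau)$, with the sum over later segments of window $j$.

Define $A^\circ,D^\circ$ by setting $P=1$ and $t=0$, and replacing the past signs of the current segment with zero. They do not depend on the past. The resulting values of $f_h$ lie in $[0,1]$, so $\|w_h\|\le3$.

On $|z|\le1$ and $0\le t\le1$, write $x=\lambda^\circ e^{z^2+t}\le e^2\lambda^\circ$. Direct differentiation bounds every first and second partial derivative of $g$ in absolute value by
$$6(x+x^2)e^{-x}\le6\min(x,1)=O(1-e^{-\lambda^\circ}).$$
Since $\lambda^\circ\le\lambda_j$ for every sign vector, $\widetilde{\mathbb E}[(1-e^{-\lambda^\circ})F]\le b_j$.

For a typical past, our replacement changes each of $z$ and $t$ by at most $\rho$. By (4), it changes $P$ by at most $3He^{-\tau}$. The first-derivative bound gives
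$$|A-A^\circ|=O(\rho b_j+He^{-\tau}).$$
Flipping $\xi_h$ changes $z$ by $2/\ell$, so the second-derivative bound gives
$$|D-D^\circ|=O(\rho b_j/\ell+He^{-\tau}).$$
By (5), on typical pasts,
$$\mathrm{sp}(Q_h^\pi-f_h)=O(\rho b_j/\ell+He^{-\tau}).\tag{6}$$
For turns after the last window, take $A^\circ=1$ and $D^\circ=0$. Then (6) holds without its first term. On other pasts the span is at most $2$.

**Summing over turns.** Each window has $k\ell$ turns. Using $a_h\le p$, (3) and $\sum_jb_j\le1$,
$$\sum_h\mathbb E_{d_h^\mu}\mathrm{sp}(Q_h^\pi-f_h)=O\big(p(k\rho+H^2e^{-\tau})\big)=O(pk\rho).\qquad∎$$

For Remark 1, square (6) and use $\sum_jb_j^2\le1$. This gives $\epsilon_{\rm sq}=O(pk^2/(H\ell^2))$, that is, $H\sqrt{\epsilon_{\rm sq}}=O(k/\sqrt\ell)$. The suboptimality $p/2$ is at least this quantity times $\Omega(\ell^{3/2}/(Hk))=\Omega(\sqrt H/(r^{3/2}k^{5/2}))$. Rescaling rewards preserves the ratio.

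### B.4 Proof of Lemma 7

Treat one evaluation of $\hat\pi$ as round $m=r+1$. Choose $K$ so that Lemma 4 costs at most $p/8$, and work with independent labels.

Consider a modified experiment. In round $t$, report reward zero for every conversation that is active at the first turn of window $j=m+1-t$. Any other conversation can depend on $\kappa$ only after a later activation. Statuses depend only on responses and independent coins. By induction, the learner's view before round $t$ is independent of the coordinates of $\kappa$ in windows $1,\dots,j$. So are the responses and statuses in round $t$.

The two experiments agree unless a suppressed reward was $1$. We bound this probability for one conversation. To be rewarded, it must stay active throughout window $j$.

*Many zero responses.* Branch points are fixed before the round, so this conversation on its own is an ordinary run of a history-dependent policy. The probability that it survives at least $k\ell/10$ zero responses while active is at most $(1-1/\ell)^{k\ell/10}\le e^{-\tau}$.

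*Few zero responses.* Condition on responses and statuses under which it stays active and uses fewer than $k\ell/10$ zeros in the window. The window's keys are still uniform. Its signs are therefore independent, with mean $1/2$ at nonzero responses and value $-1$ at zeros. Their average has mean at least $0.35$.

By Hoeffding's inequality, the average is below $1/4$ with probability at most $e^{-k\ell/200}\le e^{-\tau}$. Otherwise Jensen's inequality gives $\sum_iz_i^2\ge k/16=2\tau$ in this window. Then $\lambda_j\ge e^\tau$ and $\Phi\le e^{-\tau}$.

A union bound shows that the experiments differ with probability at most $3(rn+1)e^{-\tau}\le p/8$. In the modified final round, every initially active conversation receives zero. Therefore $\mathbb E\,J(\hat\pi)\le1-p+p/8+p/8$. ∎

## C Proof of Theorem 3

### C.1 Upper Bound

Split the turns into $r$ blocks of length at most $\lceil H/r\rceil$, and process them backwards, one per round. For a block of length $\ell$ starting at turn $a$, roll in with $\mu$, respond uniformly within the block, and finish with the already chosen part of $\hat\pi$.

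For each block policy from $\Pi$, the quantity $Y^\ell R\cdot\mathbf 1\{\text{all block responses agree with it}\}$ is an unbiased estimate of its value from $d_a^\mu$. Its range and variance are at most $Y^\ell$. By Bernstein's inequality, the stated $n$ makes all estimates accurate to $\varepsilon/(2Cr)$. Choose the empirical maximizer.

Let $V_a^+$ be the best value attainable within the block, given the continuation. Greedy completeness and backward induction show that one block policy from $\Pi$ attains $V_a^+$ at every state. Hence the nonnegative function $V_a^+-V_a^{\hat\pi}$ has mean at most $\varepsilon/(Cr)$ under $d_a^\mu$, and at most $\varepsilon/r$ under $d_a^{\pi^*}$. Replacing the blocks of $\pi^*$ with those of $\hat\pi$, from last to first, loses at most $\varepsilon$ in total. ∎

### C.2 Lower Bound

**The instance.** The visible state is a level $x\in\mathbb Z/3H\mathbb Z$. The hidden state is an integer $u\in\{0,\dots,h-1\}$ at turn $h$, labelled as in Appendix B. Draw keys $\kappa_1,\dots,\kappa_H$ independently and uniformly from $[Y-1]$. All other levels have key $1$. There are two kinds of response.

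- *Retract* maps $(x,u)$ to $(x+1,\max(u-1,0))$.
- A response $y\in[Y-1]$ maps $(x,u)$ to $(x-1,0)$ if $u=0$ and $y=\kappa_x$, and to $(x-1,u+1)$ otherwise.

Let $b=\lceil\gamma H\rceil$. Initially $u=0$. With probability $3/4$ the level is uniform on $I=\{H-b+1,\dots,H\}$, and otherwise it is uniform on the cycle. The reward is $1$ if, after $H$ responses, $u=0$ and $x\in\{-b+1,\dots,0\}$. Otherwise it is $0$.

The comparator plays $\kappa_x$, so $J(\pi^*)\ge3/4$. The base policy retracts with probability $2/3$ and otherwise picks a uniform response in $[Y-1]$. The class $\Pi$ contains all deterministic functions of $(h,x)$.

Lift the path of levels to the integers. The transition rules preserve the following invariant:
$$x+u\text{ is the level at the most recent time when }u=0.\tag{7}$$

**Coverage.** By (7), $u=0$ whenever the level is at its running maximum. Reverse the increments of the base policy's walk. This event then has probability at least that of a walk with upward probability $2/3$ never going below its start, which is $1/2$.

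The uniform part of the initial law therefore gives $d_h^\mu(x,0)\ge1/(24H)$ for every $x$. The comparator keeps $u=0$ and has $d_h^{\pi^*}(x,0)\le\frac3{4b}+\frac1{12H}$. The ratio is at most $18/\gamma+2\le20/\gamma$.

**Completeness.** Fix $\pi\in\Pi$ and $(h,x,y)$. All later levels and responses are then determined, regardless of $u$. Every update of $u$ is nondecreasing in $u$. Hence $Q_h^\pi((x,u),y)=\mathbf 1\{u\le t_y\}$ for some threshold $t_y$, possibly negative. A response with the largest threshold is greedy for all $u$ at once.

**Each reward tests a prefix of the key.** Consider a path ending at a target level $x_{\rm end}\in\{-b+1,\dots,0\}$. Its maximum satisfies $x_{\max}\le H$. We claim that it is rewarded exactly when, at each level $x\in(x_{\rm end},x_{\max}]$, the last response given there was $\kappa_x$.

After its last visit to such a level, the path stays below it. If that response was wrong, (7) shows that $u$ never returns to zero. Conversely, $u=0$ at the last visit to $x_{\max}$. A correct response there gives $u=0$ one level lower, and (7) gives $u=0$ at the last visit to that level too. Induction proves the claim.

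Thus, given the visible path, its reward is either identically zero or the indicator that $(\kappa_1,\dots,\kappa_H)$ begins with a specified word.

**Counting outcomes.** Apply Lemma 4 with error $1/8$, and fix all randomness except the keys. The visible paths in a round are then determined by earlier rewards, even with adaptive resets.

Any two sets of keys defined by prefixes are nested or disjoint. The $n$ rewards in a round are determined by the smallest tested set containing $\kappa$, if there is one. They therefore take at most $n+1$ joint values, and the whole interaction has at most $(n+1)^r$ outcomes.

An evaluation starting in $I$ cannot reach the target by going around the cycle. To succeed, it must match a prefix of length at least $H-b+1\ge(1-\gamma)H$. Each outcome supplies one guess at this prefix. Consequently,
$$\mathbb E\,J(\hat\pi)\le\frac14+(n+1)^r(Y-1)^{-(1-\gamma)H}+\frac18\le\frac12 .$$
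Some fixed choice of keys and labels therefore has suboptimality at least $1/4$. ∎
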